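# A Gaussian Evaluation Rule for Gallager-Type Converses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Converse proofs in network information theory usually identify auxiliary random variables with messages and with past and future symbols. On a Gaussian network, a second, problem-specific argument is then needed to show that the auxiliaries may be taken Gaussian. We prove a general theorem that replaces this second step.

Consider a time-invariant linear Gaussian network with average second-moment constraints, possibly with vector sources, relays, feedback and noiseless links. Take any converse of this kind that is valid for randomized encoders, and whose final inequalities involve the auxiliaries only through conditional entropies and covariances of present symbols. Up to closure, the bound remains valid when evaluated on finite mixtures of limits of jointly Gaussian variables.

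We also prove that, for such expressions in the outputs of a Gaussian channel, tensorization by substitution of auxiliaries implies Gaussian optimality. No equality condition is needed, and for rational data the optimum can be computed exactly. Both results rest on a conditional central limit theorem that holds uniformly over all times and all combinations of past and future.

## I. Introduction

Gallager's method [3] proves a converse by expanding $n$-letter entropies into single-letter terms, and naming tuples of messages, past symbols and future symbols as auxiliaries. Li [1] turned this method into a finite search over substitutions, as part of a framework based on existential information inequalities (EIIs). That framework proves most of the discrete theorems in Chapters 1–14 of [2], but leaves the 16 Gaussian ones outside its scope.

The identification of auxiliaries works equally well on a Gaussian network. The difficulty lies in evaluating the resulting region. The maximum entropy bound
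$$h(L|U)\le \tfrac12\log\det\big(2\pi e\,\mathrm{Cov}(L|U)\big)\tag{1}$$
handles terms of one sign. Terms of the other sign have called for the entropy power inequality [4], channel enhancement [5], the doubling method [6] or transportation inequalities [7], each adapted to the problem at hand.

In this paper, we show that (1) may be used as an equality. Every code can be replaced by a longer randomized code, with arbitrarily close performance, for which (1) is arbitrarily close to tight. This holds at every time and for all of Gallager's auxiliaries at once. The main results are as follows.

1. **A rule for networks (Theorem 9).** A Gallager-type converse for a linear Gaussian network remains valid, up to closure, when each entropy is replaced by an average of log-determinants over an explicit semidefinite cone. The converse must hold for randomized encoders. Its final inequalities must be *anchored*, that is, built from entropies and covariances of present symbols given auxiliaries. The number of nodes, the number of auxiliaries and the signs of the terms are unrestricted.

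2. **Tensorization implies Gaussian optimality (Theorem 12 and Corollary 13).** Suppose a linear combination of conditional entropies of Gaussian channel outputs is subadditive through a substitution of auxiliaries. Then its supremum under a covariance constraint equals its supremum over jointly Gaussian variables.

3. **A conditional central limit theorem (Theorem 4).** Start from a vector with an independent nonsingular Gaussian component. Repeatedly rotate two independent copies, keep one output, and reveal any coordinates of the other. The conditional law becomes Gaussian, uniformly over all these choices.

The paper proceeds as follows. Section II defines Gaussian evaluation, and Section III states the limit theorem. Section IV proves the rule for networks, and Section V treats tensorization. Section VI recovers two known converses, and determines all output entropy vectors of a degraded chain of vector Gaussian channels. Section VII discusses the restrictions.

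### A. Related Works

Rotating two copies of an extremizer goes back to Lieb [8] and Carlen [9]. Geng and Nair [6] made this a method for problems with auxiliaries, and their work is the closest to our second result. They show that a maximizer exists, deduce from the equality case of a subadditivity proof that its rotated copies are conditionally independent, and conclude that it is Gaussian. They also note that the argument depends only on these properties.

The method has since been carried out for many particular functionals [10]–[13], and an approximate version was given in [14]. Our argument uses subadditivity alone, without any information about equality. Theorem 9 does not even require the single-letter region to be subadditive, since it acts on codes.

Wolf, Giedke and Cirac [15] derived Gaussian extremality from superadditivity and rotation invariance through a central limit theorem. Such an argument makes the marginal law Gaussian. We need the conditional laws given the past and the future.

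Our recursion has the form of Arıkan's polar transform [16]. The closest result to Theorem 4 is due to Ma, Yao, Yuan and Zhang [17]. For a scalar variable with a Gaussian component, they prove that the output of an iterated Hadamard-type transform, given all previous outputs, becomes Gaussian along almost every path. Theorem 4 treats vectors, allows partial conditioning on both sides, and is uniform over paths. Two-sided conditioning is what the Csiszár sum identity requires. Other conditional limit theorems appear in [18], [19].

The compactness argument in our proof follows the pattern of Carlen and Soffer [20]. The regression argument in Lemma 16 is classical [21].

### Notations

Logarithms are natural, and $\mathsf C(x)=\frac12\log(1+x)$. We write $[l]=\{1,\ldots,l\}$, $U^l=(U_1,\ldots,U_l)$ and $U_T=(U_j)_{j\in T}$. For $A\subseteq[d]$, $L_A$ is a subvector and $K[A]$ is a principal submatrix. The symbol $\succeq$ denotes the semidefinite order, and $\ge$ between vectors is entrywise.

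Conditional covariances are averaged, so $\mathrm{Cov}(L|U)$ is the covariance matrix of $L-\mathbb E[L|U]$. The same convention applies to $\mathrm{Var}$. All random variables take values in standard Borel spaces.

## II. Gaussian Evaluation

A *system* $(L;U^l)$ consists of a random vector $L\in\mathbb R^d$ with finite second moment, called the letter, and auxiliaries $U^l$. Let $E_T=L-\mathbb E[L|U_T]$. The *Gram matrix* $\mathbf K(L;U^l)$ is the block matrix with blocks
$$K_{T,T'}=\mathbb E[E_TE_{T'}^\top],\qquad T,T'\subseteq[l].$$
We abbreviate $K_T=K_{T,T}=\mathrm{Cov}(L|U_T)$.

If $T'\subseteq T$, then $E_{T'}-E_T$ is a function of $U_T$, and hence is orthogonal to $E_T$. Every Gram matrix therefore lies in the cone
$$\mathcal K_{d,l}=\{\mathbf K\succeq0:\ K_{T,T'}=K_T\text{ whenever }T'\subseteq T\}.$$

**Definition 1.** An *anchored expression* $\Psi(L;U^l)$ is a finite vector of affine combinations of the terms $h(L_A|U_T)$ and the entries of $\mathbf K(L;U^l)$. Its *Gaussian evaluation* $\Psi_{\mathrm G}(\mathbf K)$ is obtained by replacing each $h(L_A|U_T)$ with $\frac12\log\det(2\pi eK_T[A])$.

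A conditional mutual information is anchored if one of its two sides consists of coordinates of $L$. This covers $I(U;Y|V)$ and $I(X;Y|U)$, and constraints such as $U\leftrightarrow V\leftrightarrow X$. A term $I(U;V)$ between auxiliaries is not anchored.

**Proposition 2 (Gaussian realization).** *Every $\mathbf K\in\mathcal K_{d,l}$ is a limit of Gram matrices of jointly Gaussian systems with $L\sim N(0,K_\emptyset)$.*

*Proof.* Let $(E_T)_T$ be centered and jointly Gaussian with covariance $\mathbf K$. Put $L=E_\emptyset$ and $m_T=L-E_T$. For $T'\subseteq T$ we have $\mathbb E[E_Tm_{T'}^\top]=K_{T,\emptyset}-K_{T,T'}=0$. Thus $m_T$ is the conditional mean of $L$ given $(m_{T'})_{T'\subseteq T}$.

We share $m_T$ among the members of $T$, as in secret sharing. With independent standard Gaussian vectors $N_{T,j}$, let
$$R_{T,j}=\frac{m_T}{|T|}+\tau\Big(N_{T,j}-\frac1{|T|}\sum_{i\in T}N_{T,i}\Big),\qquad U_j=(R_{T,j})_{T\ni j}.$$
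For $S\subseteq[l]$, the tuple $U_S$ is equivalent to the following:

- the vectors $m_T$ with $T\subseteq S$;
- their masks, which are independent of everything else;
- the shares $R_{T,j}/\tau$ with $j\in S\cap T$ and $T\not\subseteq S$.

The last group is a signal of order $1/\tau$ in independent Gaussian noise with a fixed nonsingular covariance. Hence $\mathbb E[L|U_S]\to m_S$ in mean square as $\tau\to\infty$. ∎

If $\Psi$ uses only nested sets $T=[j]$, no limit is needed, since we can take $U_j=m_{[j]}$.

## III. Doubling Operation

We call a pair $(L,W)$ *smooth* if $L$ has finite second moment and $L=V+G$, where $G$ is a centered nonsingular Gaussian vector independent of $(V,W)$. A system is smooth if $(L,U^l)$ is. The gap in (1) is denoted by
$$\delta(L|W)=\tfrac12\log\det\big(2\pi e\,\mathrm{Cov}(L|W)\big)-h(L|W).$$

For a smooth pair and disjoint $A,C\subseteq[d]$,
$$0\le\delta(L_A|L_C,W)\le\delta(L|W),\qquad \mathrm{Cov}(L_A|L_C,W)\succeq\lambda I,\tag{2}$$
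where $\lambda>0$ is the least eigenvalue of $\mathrm{Cov}(G)$.

For the first part, expand the entropy by the chain rule and the determinant by Schur complements, in the order $C$, $A$, and the rest. Each Schur complement is the error covariance of an estimator, so it dominates the corresponding conditional covariance. Thus $\delta(L|W)$ is at least a sum of three nonnegative gaps, one of which is $\delta(L_A|L_C,W)$. For the second part, condition also on $V$.

Given two independent copies $(L^{(1)},W^{(1)})$ and $(L^{(2)},W^{(2)})$ of a pair, let
$$L'=\tfrac45L^{(1)}+\tfrac35L^{(2)},\qquad L''=-\tfrac35L^{(1)}+\tfrac45L^{(2)}.\tag{3}$$

**Definition 3.** A *child* of $(L,W)$ is a pair of one of the forms
$$\big(L',(W^{(1)},W^{(2)},L''_B)\big),\qquad \big(L'',(W^{(1)},W^{(2)},L'_B)\big),\qquad B\subseteq[d].$$
A *descendant of generation $m$* is obtained by taking a child $m$ times. The form and the set $B$ may change at each step.

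The rotated copies of $G$ are independent and have the law of $G$. A child of a smooth pair is therefore smooth, with the same $\mathrm{Cov}(G)$ and the same $\mathrm{Cov}(L)$.

**Theorem 4 (Conditional central limit theorem).** *For every smooth pair there is a sequence $\epsilon_m\to0$ such that every descendant $(\tilde L,\tilde W)$ of generation $m$ satisfies $\delta(\tilde L|\tilde W)\le\epsilon_m$.*

The proof is in Appendix A. We pass to the limit with the following lemma.

**Lemma 5.** *Let $\Psi$ be anchored with $r$ rows. For each $m$, consider a finite list of systems. Suppose that their Gram matrices are uniformly bounded, and that every entropy term of $\Psi$ has $K_T[A]\succeq\lambda I$ and $\delta(L_A|U_T)\le\epsilon_m$, where $\lambda>0$ and $\epsilon_m\to0$.*

*Then, along a subsequence, the average of $\Psi$ over the list converges to $\mathbb E\Psi_{\mathrm G}(\mathbf K)$. Here $\mathbf K$ is a random matrix with at most $r+1$ values, each a limit of Gram matrices from the lists.*

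*Proof.* The averages of $\Psi$ and $\Psi_{\mathrm G}$ differ by $O(\epsilon_m)$. By Carathéodory's theorem, the latter is a convex combination of $r+1$ of its summands. Choose a subsequence along which these weights and Gram matrices converge. The lower bound on $K_T[A]$ makes $\Psi_{\mathrm G}$ continuous at the limits. ∎

## IV. Gaussian Rule for Networks

### A. Networks and Codes

A *Gaussian network* has finitely many nodes. Its letter at time $t$ is $L_t=(S_t,X_t,Y_t,\hat S_t)\in\mathbb R^d$, consisting of sources, inputs, outputs and reconstructions. Any of these parts may be absent. The outputs are
$$Y_t=H_SS_t+H_XX_t+Z_t,$$
where $(S_t)$ and $(Z_t)$ are independent i.i.d. centered Gaussian sequences with nonsingular covariances.

Each coordinate of $X$ and $\hat S$ is chosen by one node. Each coordinate of $S$ and $Y$ is observed by a fixed set of nodes. This set may be empty, which allows hidden sources and auxiliary receivers. Sources are observed in advance, $X_t$ may depend on outputs up to time $t-1$, and reconstructions are produced at the end.

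There are also finite-valued variables $M_1,\ldots,M_k$, each given to a fixed set of nodes. Each is either an independent message or is computed by a node from what it has seen. They are generated in a fixed order, before the first channel use or after the last. This covers noiseless links and interactive source coding.

A *code* of length $n$ specifies the messages and the measurable maps used by the nodes. Nodes may use private randomness, and all letters must have finite second moment. The *performance* $\pi$ of the code is the vector of all quantities
$$\frac1nH(M_T|M_{T'},L_A^n),\qquad \frac1n\sum_{t=1}^n\mathbb E[L_tL_t^\top],$$
where $A$ ranges over sets of source and output coordinates. Rates, the terms bounded by Fano's inequality, leakage of messages, powers and quadratic distortions are linear in $\pi$.

A code is *smooth* if $L_t=V_t+G_t$, where $G^n$ is i.i.d. centered nonsingular Gaussian and independent of $(V^n,M^k)$.

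**Proposition 6 (Smoothing).** *The performance of every code is a limit of performances of smooth codes for the same network.*

The proof is in Appendix B.

### B. The Rule

The *Gallager variables* at time $t$ are $M_1,\ldots,M_k$, together with the past, the present and the future of each of the $d$ coordinates. A *Gallager auxiliary* is a subtuple of these, selected in the same way for all $t$. These are the auxiliaries searched in [1].

To *double* a code, run two independent copies of it, and place the two rotated letters (3) of time $t$ in slots $2t-1$ and $2t$.

**Theorem 7.** *Doubling a smooth code $m$ times gives a smooth code for the same network with the same performance. There is a sequence $\epsilon_m\to0$, depending on the initial code, such that the resulting code satisfies*
$$\delta(L_{A,t}|U_t)\le\epsilon_m$$
*for every time $t$, every Gallager auxiliary $U_t$, and every $A$ disjoint from the present coordinates in $U_t$.*

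*Proof.* We first check that the nodes can carry out the doubled code. A node obtains its sources for the two copies by undoing the rotation. It computes the inputs of both copies at time $t$ from the outputs of slots before $2t-1$, and sends their rotations. It treats reconstructions in the same way. The channel is linear and the i.i.d. Gaussian laws are invariant under (3), so the un-rotated letters are two independent runs of the original code.

Each $M_j$ becomes a pair, and all joint entropies double. The sum of $L_tL_t^\top$ is unchanged by rotation. Hence $\pi$ is preserved. Smoothness is preserved by rotating $G^n$.

Let $W_t$ be a Gallager auxiliary with past coordinates $P$, future coordinates $F$ and no present coordinates. The pair $(L_t,W_t)$ is smooth. Since (3) is invertible, the same auxiliary in the doubled code is equivalent to
$$(W_t^{(1)},W_t^{(2)},L''_{F,t})\ \text{ in slot }2t-1,\qquad (W_t^{(1)},W_t^{(2)},L'_{P,t})\ \text{ in slot }2t.$$
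Both slots therefore give children of $(L_t,W_t)$.

After $m$ doublings, every such pair is a descendant of generation $m$ of one of finitely many smooth pairs. Theorem 4 bounds its gap, and (2) extends the bound to subvectors and present coordinates. ∎

**Definition 8.** A *Gallager-type converse* consists of Gallager auxiliaries $U^l$, an anchored expression $\Psi$, and closed sets $\mathcal A\subseteq\mathcal K_{d,l}$ and $\mathcal F$, such that every smooth code satisfies
$$\mathbf K(L_t;U^l_t)\in\mathcal A\ \text{ for all }t,\qquad \Big(\pi,\ \frac1n\sum_{t=1}^n\Psi(L_t;U^l_t)\Big)\in\mathcal F.$$
In each term $h(L_A|U_T)$, the tuple $U_T$ must contain no present coordinate in $A$.

The set $\mathcal F$ holds the inequalities of the outer bound, with every term conditioned on the time-sharing variable. The set $\mathcal A$ holds second-order facts valid at each time, such as the channel law.

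**Theorem 9 (Gaussian rule).** *Consider a Gaussian network and a Gallager-type converse in which $\Psi$ has $r$ rows. The performance of every code, smooth or not, lies in the closure of*
$$\big\{\pi:\ (\pi,\mathbb E\Psi_{\mathrm G}(\mathbf K))\in\mathcal F\text{ for some random }\mathbf K\in\mathcal A\text{ with at most }r+1\text{ values}\big\}.\tag{4}$$
*Each value of $\mathbf K$ is a limit of Gram matrices of jointly Gaussian systems.*

*Proof.* Take a smooth code with performance $\pi$, and list the systems $(L_t;U_t^l)$ of its $m$-th doubling. Their Gram matrices are bounded because doubling preserves the covariances of the letters. Theorem 7 and (2) give the other hypotheses of Lemma 5.

The converse applies to each doubled code, with the same $\pi$. Since $\mathcal A$ and $\mathcal F$ are closed, Lemma 5 puts $\pi$ in (4). Proposition 6 covers arbitrary codes, and Proposition 2 gives the last claim. ∎

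*Remark 10.* Only the conclusion of the converse has to be anchored. Its proof may use unanchored terms, the Csiszár sum identity and non-Shannon inequalities. Since $\mathcal F$ may be a finite union, it may also split into cases with different substitutions, as in the union rule of [1].

## V. Tensorization and Gaussian Optimality

We next consider single-letter optimization problems. Let $\mathcal C$ be a class of systems on which the terms of an anchored expression $\Psi$ are finite. For two independent copies of a system, define $L',L''$ by (3) and put $\bar U_j=(U_j^{(1)},U_j^{(2)})$.

**Definition 11.** The pair $(\mathcal C,\Psi)$ *tensorizes by substitution* if the following holds for each system in $\mathcal C$. There are auxiliaries $U'_j,U''_j$, $j\in[l]$, each a subtuple of the $\bar U_i$ and the coordinates of $L',L''$, such that $(L';U'^{\,l})$ and $(L'';U''^{\,l})$ belong to $\mathcal C$ and
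$$\Psi(L';U'^{\,l})+\Psi(L'';U''^{\,l})\ge2\Psi(L;U^l).$$

The substitution may merge, permute or discard auxiliaries, and may depend on the system.

**Theorem 12.** *Suppose $(\mathcal C,\Psi)$ tensorizes by substitution and $\Psi$ has $r$ rows. For every smooth system in $\mathcal C$, there is a random $\mathbf K$ with at most $r+1$ values such that*
$$\mathbb E\Psi_{\mathrm G}(\mathbf K)\ge\Psi(L;U^l).$$
*Each value has $K_\emptyset=\mathrm{Cov}(L)$ and is a limit of Gram matrices of systems in $\mathcal C$. If $r=1$, one value suffices.*

*Proof.* Iterating Definition 11 gives $2^m$ systems in $\mathcal C$ whose average $\Psi$ is at least the initial one. We claim that in each of them, every $U_T$ is equivalent to some $(W,L_C)$, where $(L,W)$ is a descendant of generation $m$ of one of the $2^l$ initial pairs $(L,U_{T_0})$.

The claim holds for $m=0$. At the next step, $U'_T$ has the form $(\bar U_{T'},L'_{C'},L''_B)$. If $U_{T'}$ is equivalent to $(W,L_C)$, then $U'_T$ is equivalent to
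$$\big((W^{(1)},W^{(2)},L''_{B\cup C}),\ L'_{C\cup C'}\big),$$
which has the required form. The case of $U''_T$ is symmetric.

A finite term $h(L_A|U_T)$ must have $A\cap C=\emptyset$. Theorem 4, (2) and Lemma 5 now give $\mathbf K$. If $r=1$, take its best value. ∎

For channel outputs, the smoothness assumption can be removed.

**Corollary 13.** *Let $Y=HX+Z$, where $X\in\mathbb R^q$, and $Z\sim N(0,\Sigma)$ is nonsingular and independent of $(X,U^l)$. Let*
$$\Psi(Y;U^l)=\sum_{A,T}\alpha_{A,T}\,h(Y_A|U_T).$$
*Suppose that for all inputs $X_1,X_2$ with finite second moment to two uses of the channel, and all $U^l$,*
$$\sum_{A,T}\alpha_{A,T}\,h(Y_{A,1},Y_{A,2}|U_T)\le\Psi(Y_1;U'^{\,l})+\Psi(Y_2;U''^{\,l})\tag{5}$$
*for some subtuples $U'_j$ of $(U^l,X_1,X_2,Y_2)$ and $U''_j$ of $(U^l,X_1,X_2,Y_1)$. Then, for $\Lambda\succeq0$,*
$$\sup_{\mathrm{Cov}(X)\preceq \Lambda}\Psi=\max_{\substack{\mathbf K\in\mathcal K_{q,l}\\K_\emptyset\preceq \Lambda}}\ \sum_{A,T}\frac{\alpha_{A,T}}2\log\det\big(2\pi e(HK_TH^\top+\Sigma)[A]\big),\tag{6}$$
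*and this is also the supremum over jointly Gaussian $(X,U^l)$.*

*If $H,\Sigma,\Lambda,\alpha$ are rational, the value is $\frac12\log\beta+\frac12\sum\alpha_{A,T}|A|\log(2\pi e)$, for an algebraic number $\beta$ that can be computed from these data.*

*Proof.* Let $\mathcal C$ consist of all such systems, with $L=(X,Y)$. The rotated letters are two uses of the channel, and $h(Y'_A,Y''_A|\bar U_T)=2h(Y_A|U_T)$. Thus (5) implies Definition 11.

Adding independent $N(0,\eta I)$ noise to $X$ before the channel makes the system smooth. It changes each entropy by at most $\frac12\log\det(I+\eta H^\top\Sigma^{-1}H)$. Apply Theorem 12 and let $\eta\to0$, using compactness of the constraint set. This proves "$\le$" in (6). Proposition 2 gives the reverse inequality with Gaussian systems.

Finally, $\beta$ is the maximum of a product of rational powers of polynomials over a compact semialgebraic set defined over $\mathbb Q$. Quantifier elimination [22] computes it. ∎

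Condition (5) is an EII whose witness is a substitution, which is the kind of statement the auxiliary search in [1] looks for.

**Example 14.** Let $A$ and $B$ be the outputs of two arbitrary receivers, and consider
$$\Psi=\sum_{T\ne\emptyset}\big(\alpha_Th(Y_A|U_T)+\beta_Th(Y_B|U_T)\big),\qquad\alpha_T+\beta_T\le0.$$
Take $U'_j=(U_j,Y_{B,2})$ and $U''_j=(U_j,Y_{A,1})$. The left side of (5) minus the right side is
$$\sum_{T\neq\emptyset}(\alpha_T+\beta_T)\,I(Y_{A,1};Y_{B,2}|U_T)\le0,$$
so (6) holds. The cases of one auxiliary and of two nested auxiliaries are the extremal inequalities of [6].

## VI. Examples

The first two examples recover known theorems. In them, the vanishing Fano terms are omitted and single-letter terms are averaged over time. We use the Csiszár sum identity in the form
$$h(A^n)-h(B^n)=\sum_t\big(h(A_t|A^{t-1},B_{t+1}^n)-h(B_t|A^{t-1},B_{t+1}^n)\big).\tag{7}$$

### A. Degraded Broadcast Channel

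Consider the scalar degraded channel with power $P$ and noise variances $N_1<N_2$. The choice $U=(M_2,Y_1^{t-1})$ gives $R_1\le I(X;Y_1|U)$ and $R_2\le I(U;Y_2)$. Theorem 9 turns this into
$$R_1\le\mathbb E\,\mathsf C(v/N_1),\qquad R_2\le\mathbb E\big[\mathsf C(p/N_2)-\mathsf C(v/N_2)\big],$$
where $0\le v\le p$ and $\mathbb Ep\le P$. The function $\mathsf C$ is concave, and $\mathsf C(v/N_2)$ is a convex function of $\mathsf C(v/N_1)$. Jensen's inequality removes the expectations, giving Bergmans' converse [4].

### B. Corner Point of the Interference Channel

Consider $Y_1=X_1+Z_1$ and $Y_2=X_1+X_2+Z_2$, with powers $P_1,P_2>0$ and independent noises of variances $1$ and $\sigma^2>1$. Costa's corner point [23] asserts that $R_2=\mathsf C(P_2/\sigma^2)$ forces $R_1\le\mathsf C(P_1/(P_2+\sigma^2))$. It was first proved by Polyanskiy and Wu [7] using optimal transport.

Following the auxiliary receiver approach of [12], let $Y_0$ be $Y_1$ plus independent Gaussian noise of variance $\sigma^2-1$. Put $U=(Y_2^{t-1},Y_{0,t+1}^n)$ and $W=(U,X_1^n)$. Then
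$$R_2\le I(X_2;Y_2|W),\qquad R_2\le h(Y_2|U)-h(Y_0|U),$$
$$R_1+R_2\le I(X_1,X_2;Y_2)+I(X_1;Y_1|U).$$
The first bound is the chain rule for $I(X_2^n;Y_2^n|X_1^n)$. The second follows from $I(X_2^n;Y_2^n)=h(Y_2^n)-h(Y_0^n)$ and (7). For the third, (7) and data processing give
$$\tfrac1n\big(h(Y_1^n)-h(Y_2^n)\big)\le h(Y_1|U)-h(Y_2|W),$$
which we combine with $nR_1\le I(X_1^n;Y_1^n)$ and the first bound.

Let $a=\mathrm{Var}(X_1|U)$, $b=\mathrm{Var}(X_2|W)$ and $p=\mathrm{Var}(X_2)$. Orthogonality and the triangle inequality give $\mathrm{Var}(X_1+X_2|U)\le b+(\sqrt a+\sqrt{p-b})^2$. Theorem 9 yields, up to closure,
$$R_2\le\mathbb E\,\mathsf C\Big(\frac b{\sigma^2}\Big),\qquad R_2\le\mathbb E\,\mathsf C\Big(\frac{p+2\sqrt{a(p-b)}}{a+\sigma^2}\Big),$$
$$R_1+R_2\le\mathsf C\Big(\frac{P_1+P_2}{\sigma^2}\Big)+\mathbb E\,\mathsf C(a),$$
with $b\le p$, $\mathbb Ea\le P_1$ and $\mathbb Ep\le P_2$.

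Let $R_2\to\mathsf C(P_2/\sigma^2)$. By strict concavity, the first bound forces $b,p\to P_2$ in $L^1$. The second then forces $a\to0$ in probability. Since $\mathbb Ea$ is bounded, $\mathbb E\,\mathsf C(a)\to0$, and the third bound gives the corner point.

### C. Entropy Region of a Degraded Vector Chain

The last example is a problem for which the rule is exact. Let $Y_a=X+Z_a$ for $a\in[r]$, with noise covariances $0\prec\Sigma_1\prec\cdots\prec\Sigma_r$ that need not commute. Let $\mathcal H$ be the closure of the set of vectors
$$\big(\tfrac1nI(X^n;Y_a^n|M)\big)_{a\in[r]},$$
over all $n$, all finite-valued $M$, and all $X^n$ with $\frac1n\sum_t\mathbb E[X_tX_t^\top]\preceq \Lambda$.

In the scalar case, such vectors are controlled by the single-crossing property [24]. For non-commuting covariances, a proposed extension of Costa's entropy power inequality is false [25]. Write $g_a(K)=\frac12\log\det(I+K\Sigma_a^{-1})$.

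**Proposition 15.** *The region $\mathcal H$ is the closure of the set of vectors with entries*
$$c_a=\mathbb E\Big[g_a(K_a)+\sum_{b>a}\big(g_b(K_b)-g_b(K_{b-1})\big)\Big],$$
*where $0\preceq K_1\preceq\cdots\preceq K_r$ are random with finitely many values and $\mathbb EK_r\preceq \Lambda$.*

*Proof.* For the converse, couple the outputs so that they are physically degraded. Add independent $N(0,\eta I)$ noise to $X$. This gives a smooth code, and changes the information vector by $O(\eta)$. Doubling preserves that vector.

Let $U_a$ consist of $M$, the pasts of $Y_b$ for $b\ge a$, and the futures of $Y_b$ for $b>a$. These auxiliaries are nested, so the matrices $K_a=\mathrm{Cov}(X|U_a)$ increase with $a$. By the chain rule, entry $r$ of the vector is the time average of $I(X;Y_r|U_r)$. By (7), entry $a$ minus entry $a+1$ is the time average of $I(X;Y_a|U_a)-I(X;Y_{a+1}|U_a)$.

Theorem 7 and Lemma 5 give the stated form, with $K_1\succeq\eta I$ and $\mathbb EK_r\preceq \Lambda+\eta I$. Subtract $\eta I$ from each $K_a$, which changes $c_a$ by $O(\eta)$, and let $\eta\to0$.

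For achievability, fix a chain and put $K_0=0$. Let $X^n$ be a sum of codewords from independent Gaussian codebooks. Codebook $b$ has covariance $K_b-K_{b-1}$ and rate $r_b=g_b(K_b)-g_b(K_{b-1})$. Given the codebooks, the information per letter at receiver $a$ is at most $\sum_{b>a}r_b+g_a(K_a)=c_a$.

For the lower bound, reveal part of each index, which cannot increase that information. Leave rates just below
$$\min\{r_b,\ g_a(K_b)-g_a(K_{b-1})\}.$$
Receiver $a$ can decode the remaining indices successively, starting from $b=r$. By degradedness, the minimum is the first entry for $b>a$ and the second for $b\le a$. These minima sum to $c_a$, so Fano's inequality gives the matching bound.

Finally, let $M$ select the chain and the codebooks. Finitely many codebooks suffice by Carathéodory's theorem. ∎

## VII. Scope of the Rule

Unanchored constraints cannot always be imposed on the Gaussian auxiliaries. Let $U_1,U_2$ be independent fair bits, and let $L=(-1)^{U_1+U_2}+G$ with $G\sim N(0,1)$. Then
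$$K_\emptyset=K_{\{1\}}=K_{\{2\}}=2,\qquad K_{\{1,2\}}=1,$$
and these values persist under doubling. Jointly Gaussian systems with independent $U_1,U_2$ satisfy $K_\emptyset+K_{\{1,2\}}=K_{\{1\}}+K_{\{2\}}$. So do their limits and mixtures, but this system does not.

The same example shows that the limit in Proposition 2 is necessary. In a jointly Gaussian system, $K_\emptyset=K_{\{1\}}=K_{\{2\}}$ implies $K_{\{1,2\}}=K_\emptyset$.

The doubling of codes uses time-invariant gains, strictly causal use of outputs, and average quadratic constraints. Theorem 9 does not cover fading, amplitude constraints, or states revealed causally. It also does not say that the outer bound is tight, or that Gaussian inputs exhaust a multi-letter capacity formula, which is false in general [26]. Our proof gives no explicit rate for $\epsilon_m$.

## Appendix

### A. Proof of Theorem 4

After a linear change of coordinates, $G\sim N(0,I)$. This does not affect $\delta$. A child then has letter $aL^{(1)}+bL^{(2)}$ and reveals $\Pi(-bL^{(1)}+aL^{(2)})$. Here $(a,b)$ is $(\frac45,\frac35)$ or $(-\frac35,\frac45)$, and $\Pi$ is one of finitely many orthogonal projections.

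*Step 1: Two decreasing matrices.* For a smooth pair, put
$$\xi=L-\mathbb E[L|W],\qquad\rho=\mathbb E[G|L,W]=-\nabla\log p(L|W).$$
Let $K=\mathbb E[\xi\xi^\top]$ and $J=\mathbb E[\rho\rho^\top]$. Thus $J$ is the conditional Fisher information matrix. For two independent copies, write
$$\xi'=a\xi_1+b\xi_2,\qquad\xi''=-b\xi_1+a\xi_2,\qquad\rho'=a\rho_1+b\rho_2.$$
The vectors $\xi'$ and $\rho'$ have covariances $K$ and $J$.

For the child $(\tilde L,\tilde W)$, the tower property gives
$$\tilde\xi=\xi'-\mathbb E[\xi'|\tilde W],\qquad\tilde\rho=\mathbb E[\rho'|\tilde L,\tilde W].$$
Hence every child satisfies
$$\tilde K\preceq K,\qquad\tilde J\preceq J.\tag{8}$$

Stam's inequality [27], [28] states that a smooth density with Fisher information matrix $J$ has entropy at least $\frac12\log\det(2\pi eJ^{-1})$. Apply it given $W=w$, and use the concavity of $\log\det$. This gives
$$\delta(L|W)\le\tfrac12\log\det(KJ).\tag{9}$$

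Let $\mathcal P$ be the space of centered laws on $\mathbb R^d$ with finite second moment, under the quadratic Wasserstein metric. For $\mu_1,\mu_2\in\mathcal P$, take independent $\xi_j\sim\mu_j*N(0,I)$, with densities $p_j$ and $\rho_j=-\nabla\log p_j(\xi_j)$. Define
$$\Delta(\mu_1,\mu_2)=\mathbb E\big|\mathbb E[\xi'|\Pi\xi'']\big|^2+\mathbb E\big|\rho'-\mathbb E[\rho'|\xi',\Pi\xi'']\big|^2.$$

For a smooth pair, put $\zeta=V-\mathbb E[V|W]$. Its conditional law given $W$ is a random element of $\mathcal P$, with some distribution $\nu$. Conditioning on $W^{(1)},W^{(2)}$ gives
$$\mathrm{tr}(K+J)-\mathrm{tr}(\tilde K+\tilde J)=\iint\Delta\,d\nu\,d\nu.\tag{10}$$

*Step 2: The zeros of $\Delta$.*

**Lemma 16.** *If $\Delta(\mu,\mu)=0$, then $\mu*N(0,I)$ is Gaussian. If both laws $\mu_j*N(0,I)$ are Gaussian and $\Delta(\mu_1,\mu_2)=0$, then $\mu_1=\mu_2$.*

*Proof.* The densities are positive and smooth. If the second term of $\Delta$ vanishes, then $\rho'$ is unchanged when $\xi''$ moves along $\ker\Pi$ with $\xi'$ fixed. Since $\xi_1=a\xi'-b\xi''$ and $\xi_2=b\xi'+a\xi''$, differentiation gives
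$$\nabla^2\log p_1(x_1)\,v=\nabla^2\log p_2(x_2)\,v\qquad\text{for all }x_1,x_2\text{ and }v\in\ker\Pi.\tag{11}$$

Suppose first that $p_1=p_2=p$. By (11), the derivative of $\log p$ along any $v\in\ker\Pi$ is affine. Therefore, given $\Pi\xi_1$, the vector $(I-\Pi)\xi_1$ is Gaussian with constant covariance and affine mean. It remains to show that $\Pi\xi_1$ is Gaussian.

Fix $w$ in the range of $\Pi$, and let $\varphi$ be the characteristic function of $w^\top\xi_1$. The first term of $\Delta$ vanishes, so $\mathbb E[w^\top\xi'\,e^{itw^\top\xi''}]=0$. This reads
$$a\varphi'(-bt)\varphi(at)+b\varphi(-bt)\varphi'(at)=0.$$
Let $(-u_0,u_0)$ be the largest interval on which $\varphi\ne0$, and put $\kappa(u)=\varphi'(u)/(u\varphi(u))$ there. The equation says $\kappa(at)=\kappa(-bt)$. Hence $\kappa(u)=\kappa(\theta u)$ for a constant $\theta$ with $|\theta|=3/4$.

Iterating gives $\kappa(u)=\lim_{s\to0}\kappa(s)=\varphi''(0)$. Thus $\varphi(u)=e^{\varphi''(0)u^2/2}$ on the interval, and continuity forces $u_0=\infty$. This proves the first claim.

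For the second claim, let $K_1,K_2$ be the two covariances and put $D=K_2-K_1$. The first term of $\Delta$ gives $0=\mathbb E[\xi'(\Pi\xi'')^\top]=abD\Pi$. Since $D$ is symmetric, its range lies in $\ker\Pi$. Now (11) gives
$$0=(K_1^{-1}-K_2^{-1})D=K_1^{-1}DK_2^{-1}D.$$
Hence $DK_2^{-1}D=0$, and so $D=0$. ∎

*Step 3: Continuity.* If $\mu_k\to\mu$ in $\mathcal P$, the densities of $\mu_k*N(0,I)$ and their gradients converge pointwise. The densities also converge in $L^1$, so the laws of the scores converge weakly. The fourth moments of the scores are at most $\mathbb E|G|^4$. It follows that the Fisher information matrix of $\mu*N(0,I)$ is bounded and continuous in $\mu$.

The function $\Delta$ is lower semicontinuous. Its first term is the supremum, over bounded continuous $g$, of the continuous functionals
$$\mathbb E\big[2\xi'^\top g(\Pi\xi'')-|g(\Pi\xi'')|^2\big].$$
For the second term, use coordinates $y=(\xi',\Pi\xi'')$ and $z=(I-\Pi)\xi''$. The term equals
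$$\frac12\iiint|\rho'(y,z)-\rho'(y,\bar z)|^2\,\frac{p(y,z)p(y,\bar z)}{p(y)}\,dz\,d\bar z\,dy.$$
All densities here are Gaussian convolutions, so the integrand converges pointwise. Fatou's lemma applies.

*Step 4: Compactness.* Fix the initial pair. For any descendant, $\tilde\zeta=R-\mathbb E[R|\tilde W]$, where $R=\sum_jo_j\zeta^{(j)}$, the $\zeta^{(j)}$ are i.i.d. copies of the initial $\zeta$, and $\sum_jo_j^2=1$.

Given $\gamma>0$, split $\zeta$ into a bounded centered part and a centered part with second moment at most $\gamma$. This splits $\tilde\zeta$ into a part with uniformly bounded fourth moment and a part with second moment at most $\gamma$. Thus $|\tilde\zeta|^2$ is uniformly integrable over all descendants.

By the de la Vallée Poussin criterion, $\mathbb E\psi(|\tilde\zeta|^2)$ is uniformly bounded for some continuous superlinear $\psi\ge0$. The sublevel sets of $\mu\mapsto\int\psi(|x|^2)\,d\mu$ are compact in $\mathcal P$. By Markov's inequality, the distributions $\nu$ of all descendants form a tight family.

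*Step 5: Conclusion.* Fix $\epsilon>0$. We claim that there is $c>0$ such that, whenever the initial pair or a descendant has $\log\det(KJ)\ge\epsilon$, the decrease (10) is at least $c$ for each of its children.

Suppose not. Then there are such pairs, with matrices $K_k,J_k$ and distributions $\nu_k$, whose decreases tend to zero. Passing to a subsequence, we may assume that $(a,b,\Pi)$ is fixed and that $\nu_k\to\nu$ weakly. Lower semicontinuity gives $\iint\Delta\,d\nu\,d\nu=0$.

The set $\{\Delta=0\}$ is closed, so it contains $\mathrm{supp}\,\nu\times\mathrm{supp}\,\nu$, including the diagonal. By Lemma 16, $\nu$ is concentrated on a single $\mu$, and $\mu*N(0,I)=N(0,K_*)$ for some $K_*$. Uniform integrability gives $K_k\to K_*$, and Step 3 gives $J_k\to K_*^{-1}$. Hence $\log\det(K_kJ_k)\to0$, a contradiction.

If a descendant of generation $m$ has $\log\det(KJ)\ge\epsilon$, then by (8) so do all its ancestors. Thus $mc$ is at most the initial value of $\mathrm{tr}(K+J)$. For all larger $m$, (9) gives $\delta<\epsilon/2$ for every descendant of generation $m$. ∎

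### B. Proof of Proposition 6

We use the fact that the conditional entropy of a variable on a fixed finite alphabet is continuous in total variation, uniformly in the conditioning alphabet [29].

*Step 1: Truncation.* Replace each input or reconstruction coordinate by zero whenever its absolute value exceeds $B$. Let $\mathcal E_B$ be the event that some such coordinate exceeds $B$ in the original code. The two codes agree outside $\mathcal E_B$, and finite second moments give $B^2\,\mathbb P(\mathcal E_B)\to0$.

In the truncated code, $|L_t|^2$ is at most a constant times $B^2+|S_t|^2+|Z_t|^2$. The performance therefore converges as $B\to\infty$, and we may assume that all maps are bounded.

*Step 2: Adding noise.* Each node now adds private independent $N(0,\eta)$ noise to every source or output coordinate it observes. It runs the old maps on these noisy observations. It then adds independent $N(0,\eta)$ noise to every input and reconstruction coordinate. Let $\sqrt\eta N$ collect all the added noises.

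At any stage of the code, let $\Omega$ record the original private randomness, the sources, and the finite-valued variables and true outputs generated so far. We claim that, as $\eta\to0$, the law of $(\Omega,N)$ converges in total variation to its law in the old code, where $N$ is unused and independent.

The claim is trivial at the first stage. In the old code, the sources and outputs in $\Omega$ have a Lebesgue density given its other entries. Translations are continuous in $L^1_{\mathrm{loc}}$. Hence, under the old law, each bounded map applied to the noisy observations converges in probability to its old value.

The next variable added to $\Omega$ is either a finite-valued output of such a map, or a nonsingular Gaussian whose mean is linear in $S_t$ and the noisy inputs. In both cases, the total variation distance between its new and old conditional laws tends to zero in probability. The claim follows by induction over the finitely many stages.

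The entropies in $\pi$ therefore converge. The letters converge in law and are bounded up to Gaussian terms, so their second moments converge as well.

*Step 3: Smoothness.* Fix $\eta>0$. Let $\Xi_t$ collect $S_t$, $Z_t$ and the added noises with time index $t$. These are i.i.d. Gaussian vectors. Let $\bar X_t$ denote the inputs and reconstructions before noise is added.

For fixed matrices $A,B,D,D'$, we have $L_t=A\Xi_t+D\bar X_t$, and the noisy observations with index $t$ equal $B\Xi_t+D'\bar X_t$. By induction over the stages, $\bar X^n$ and $M^k$ are functions of $(B\Xi_t)_t$, the independent messages and the original private randomness.

The vectors
$$G_t=A\Xi_t-\mathbb E[A\Xi_t|B\Xi_t]$$
are therefore i.i.d. Gaussian, and independent of $M^k$ and $(L_t-G_t)_t$. Their covariance is nonsingular, because $A\Xi_t$ is nonsingular and $B\Xi_t$ observes its coordinates through independent noise. The code is smooth. ∎
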